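\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PLS}{\texttt{PLS}\xspace}
\newcommand{\wv}{\textnormal{\textsc{WeightedVote}}\xspace}
\newcommand{\hy}{\textnormal{\textsc{Hysteresis}}\xspace}
\newcommand{\Tin}{T_{in}}
\newcommand{\Tout}{T_{out}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{No fixed weighted supermajority makes stability tractable in symmetric additively-separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much consent a deviating player must obtain before stable outcomes of symmetric additively-separable hedonic games become easy to find. Gairing and Savani gave polynomial-time algorithms when both coalitions involved must consent unanimously, or by a strict majority of heads. We weight each vote by the voter's stake in the deviation, and show that finding a stable outcome is then \PLS-complete for \emph{every} pair of fixed thresholds below unanimity. With $n$ players, the problem remains hard when an $n^{-\Omega(1/(\log\log n)^{10})}$ fraction of the stakes is enough to block a deviation. If both thresholds are at least $1-1/(1+\sqrt n)$, we give a polynomial-time algorithm. The hardness results come from a gap theorem for local search, which we prove by building a network in which probabilistically checkable proofs repair and amplify themselves. The same theorem shows that computing approximate pure equilibria of quadratic threshold games is \PLS-complete for every constant factor.
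\end{abstract}

\section{Introduction}

In a hedonic game~\cite{DG80,BJ02}, the players split into coalitions, and each player judges an outcome by the members of her own coalition. When utilities are symmetric and additively separable, there is always an outcome from which nobody wants to move. Gairing and Savani~\cite{GS19} showed that finding one is \PLS-complete, and asked which restrictions on deviations remove this difficulty.

They considered three ways in which a coalition can decide on an arrival or a departure: by veto, by a head count with some threshold, or by adding up its members' utilities. If the old and the new coalition must both consent, then vetoes make the problem easy, and so do strict majorities of heads. Adding up utilities leaves it \PLS-complete.

The last rule is a simple majority vote in which votes are weighted by stakes. The hardness proof for it relies on votes that are won by tiny margins, and so says nothing about a two-thirds or a $99\%$ majority. Under a $99\%$ rule every permitted deviation is nearly a Pareto improvement, and one might expect the problem to behave as it does under vetoes. We show that it does not.

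\subsection{The model}

A game is an undirected graph on $n$ players with non-zero rational edge weights. For a player $i$ and a coalition $C$, let $w^+(i,C)$ be the total weight of the positive edges from $i$ to $C$, and let $w^-(i,C)$ be the total absolute weight of the negative ones. An outcome is a partition of the players. The utility of $i$ in $C$ is $w^+(i,C)-w^-(i,C)$.

A \emph{deviation} moves a player $i$ from her coalition $C$ to another, possibly empty, coalition $C'$. It is \emph{improving} if her utility strictly increases. Given rational thresholds $\Tin,\Tout\in[0,1]$, it is \emph{approved} if
\begin{align*}
w^+(i,C')&\ge \Tin\,\bigl(w^+(i,C')+w^-(i,C')\bigr),\\
w^-(i,C)&\ge \Tout\,\bigl(w^+(i,C)+w^-(i,C)\bigr).
\end{align*}
An outcome is \emph{$(\Tin,\Tout)$-stable} if no deviation is both improving and approved.

\subsection{An example}

Take players $z,a,b,c$. Give the edges $za,zb,zc$ weights $6,4,1$, and the edges $ab,bc$ weights $-3,-2$. In the grand coalition, $b$ and $c$ would each rather be alone. Two of the three neighbours of $b$ want her to go, but they hold only $5/9$ of the stakes. One of the two neighbours of $c$ wants her to go, and holds $2/3$ of the stakes. So the grand coalition is stable exactly when $\Tout>2/3$.

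\subsection{Justification of the model}

These two parameters cover all the requirements of~\cite{GS19} other than head counts. Threshold $0$ imposes no restriction, threshold $1/2$ is their sum rule, and threshold $1$ is a veto. Thus $(0,0)$ is Nash stability, $(1,0)$ is individual stability, $(1,1)$ is contractual individual stability, and $(\frac12,\frac12)$ is their problem \textsc{sumCIS}. Raising a threshold only adds stable outcomes. The model therefore interpolates between a hard problem and an easy one, and we can ask where the change occurs.

\subsection{Local search and the class \PLS}

The class \PLS~\cite{JPY88} consists of the local optimisation problems in which an initial solution, the value of a solution, and a better neighbour (if there is one) can be computed in polynomial time. A \PLS-reduction maps instances forward and local optima back, both in polynomial time. Improving deviations increase the sum of utilities, so finding a stable outcome is in \PLS for all thresholds.

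We reduce from the \PLS-complete problem \textsc{CircuitFlip}~\cite{JPY88}. Its input is a circuit computing a binary number $\mathrm{val}(x)$, and the task is to find an $x$ whose value cannot be increased by flipping one bit.

\subsection{Computational problems}

\wv is the problem of finding a $(\Tin,\Tout)$-stable outcome. The thresholds are part of the input unless we say that they are fixed. Most of our work concerns the following problem.

\begin{definition}
A \emph{network} is an undirected graph with non-negative rational edge weights and a rational \emph{tolerance} $\theta(u)>0$ at each vertex. The \emph{load} on $u$ from a vertex set $S$ is the total weight of the edges from $u$ to $S$. For $\rho>1$, the set $S$ is \emph{$\rho$-stable} if every vertex $u$ satisfies:
\begin{description}
\item[(In)] if the load on $u$ is at most $\theta(u)$, then $u\in S$;
\item[(Out)] if the load on $u$ is at least $\rho\,\theta(u)$, then $u\notin S$.
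\end{description}
\hy is the problem of finding a $\rho$-stable set, given a network and $\rho$.
\end{definition}

Write $\theta(S)$ for the total tolerance of $S$, and $w(S)$ for the weight of the edges inside $S$. Adding or removing a vertex that violates a rule increases $\frac{1+\rho}{2}\theta(S)-w(S)$, so \hy is in \PLS. Note that a $\rho$-stable set is also $\rho'$-stable for every $\rho'\ge\rho$.

\subsection{Our results}

Our main technical result is that \hy is \PLS-complete for every constant $\rho>1$, and even for $\rho\ge n^{\alpha/(\log\log n)^{10}}$, where $n$ is the number of vertices and $\alpha>0$ is a constant (Theorem~\ref{t:main}). In contrast, the problem is easy for $\rho\ge n$. Scan the vertices by decreasing tolerance, and add each one whose current load is at most its tolerance. Then no edge inside $S$ is heavier than the tolerance of either end.

We deduce that \wv is \PLS-complete for all fixed $\Tin,\Tout<1$. It stays so for thresholds $1-n^{-\Omega(1/(\log\log n)^{10})}$, even if the positive edges form a star (Theorem~\ref{t:hard}). On the positive side, we give a polynomial-time algorithm whenever $\Tin\Tout>\Delta^-(1-\Tin)(1-\Tout)$, where $\Delta^-$ is the largest number of negative edges at a player (Theorem~\ref{t:alg}). Together with~\cite{GS19}, this classifies all fixed thresholds; see Figure~\ref{f:table}. We also obtain hardness of approximate equilibria in quadratic threshold games (Corollary~\ref{c:threshold}).

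\begin{figure}[h]
\centering
\begin{tabular}{|c||c|c|}
\hline
& $\Tin<1$ & $\Tin=1$\\
\hline\hline
$\Tout=0$ & \PLS-complete (Theorem~\ref{t:hard}) & \PLS-complete~\cite{GS19}\\
\hline
$0<\Tout<1$ & \PLS-complete (Theorem~\ref{t:hard}) & P (\cite{GS19}, Theorem~\ref{t:alg})\\
\hline
$\Tout=1$ & P (\cite{GS19}, Theorem~\ref{t:alg}) & P~\cite{GS19}\\
\hline
\end{tabular}
\caption{The complexity of \wv for fixed thresholds. In the left column, hardness for $\Tin,\Tout\le\frac12$ was shown in~\cite{GS19}.}
\label{f:table}
\end{figure}

\subsection{Related work}

The closest work is~\cite{GS19}. Brandt, Bullinger and Tappe~\cite{BBT24} study consent by a majority of heads without assuming symmetry. Finding Nash-stable outcomes is \PLS-complete also for bounded degree~\cite{HKMO19}, and when communication is restricted to a star~\cite{IE16}. Our use of a hub in Section~\ref{s:hub} is similar to the latter result and to the supernodes of~\cite{GS19}.

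\hy is an approximate equilibrium problem for the quadratic threshold games of Ackermann, R\"oglin and V\"ocking~\cite{ARV08}, who showed that exact equilibria are \PLS-complete to compute. For two closely related classes, constant-factor approximation is easy: Bhalgat, Chakraborty and Khanna~\cite{BCK10} achieve $3+\eps$ in cut games, and Caragiannis, Fanelli, Gravin and Skopalik~\cite{CFGS11} achieve $2+\eps$ in linear congestion games with non-negative coefficients. For general congestion games, Skopalik and V\"ocking~\cite{SV08} proved hardness for every polynomial-time computable factor, and this was extended in~\cite{CFGS11} to linear latencies with negative offsets. We borrow from~\cite{SV08} the idea of locking in the bits of a value in order of significance. The greedy algorithm above shows that their arbitrarily large gaps are not available to us.

We obtain our gap from probabilistically checkable proofs (PCPs). The algebraic ingredients are standard: low-degree proofs, curves through query points, and composition~\cite{AS98,ALMSS98}; the vanishing test of~\cite{BS08}; inner verifiers that decode~\cite{DH13}; and curve samplers~\cite{TU06,Guo13}. As in~\cite{FGLSS96}, we use one vertex for each local view of a proof. Rubinstein~\cite{Rub16} used PCP techniques for a total search problem in \texttt{PPAD}. Circuits that look at heavy vertices and control light ones are used in~\cite{ET11,GS19}. The new ingredient is a network in which the rules (In) and (Out) force a proof to be repaired and copied onto heavier and heavier vertices.

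\subsection{Outline of the paper}

Section~\ref{s:hub} reduces \hy to \wv. Section~\ref{s:pcp} sets up the proof systems, and Section~\ref{s:main} uses them to show that \hy is \PLS-complete. Section~\ref{s:voting} derives the results on voting. Section~\ref{s:open} lists open problems. Logarithms are to base $2$.

\section{Weighted voting around a single coalition}
\label{s:hub}

\begin{lemma}\label{l:hub}
Let $k\ge2$ be an integer and let $\Tin,\Tout\le k/(k+1)$. Given a network, form a game by negating its edge weights and adding a hub, joined to every vertex $u$ by an edge of weight $k\theta(u)$. In every $(\Tin,\Tout)$-stable outcome, the set $S$ of vertices in the hub's coalition is $k^2$-stable.
\end{lemma}

\begin{proof}
Suppose $u\notin S$ has load at most $\theta(u)$. She has no positive edge in her coalition, so her utility is at most $0$ and she may leave. In the hub's coalition she would have $w^+=k\theta(u)$ and $w^-\le\theta(u)$. Joining it is therefore improving and approved.

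Suppose $u\in S$ has load at least $k^2\theta(u)$. Then $w^-\ge kw^+>0$ in her coalition, so moving to an empty coalition is improving and approved. Both cases contradict stability.
\end{proof}

\section{Proofs that can be recovered from a few local views}
\label{s:pcp}

We need more from a PCP than soundness. A small fraction of nearly consistent local views must determine an \emph{exactly} correct proof, and almost all of those views must be exact restrictions of it. We check that the algebraic construction has this property. Throughout, $\gamma=10^{-4}$, $\eps=2^{-L}$ for a positive integer $L$, and $\F$ is a field of prime order $q$. We use two published results.

\begin{fact}[Bellare and Rompel~\cite{BR94}]\label{f:tail}
Let $s\ge4$ be even. The average of $Q$ random variables in $[0,1]$ that are $s$-wise independent differs from its expectation by more than $\eta$ with probability at most $2(s/(\eta^2Q))^{s/2}$.
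\end{fact}

\begin{fact}[{Friedl and Sudan~\cite{FS95}; see~\cite[Theorem 1.2]{HKSS23}}]\label{f:ldt}
Let $q/D$ exceed a suitable absolute constant, let $0<\delta<0.01$, and let $\pi:\F^\nu\to\F$. Suppose that the relative distance of $\pi$ on a random line from the nearest univariate polynomial of degree at most $D$ has expectation at most $\delta$. Then $\pi$ is within relative distance $4\delta$ of a polynomial of total degree at most $D$.
\end{fact}

\subsection{Samplers and claims}

A \emph{sampler} over a finite set $Z$ has a set $R$ of \emph{slots}, a set $P$ of \emph{positions}, and a point $z_r(p)\in Z$ for each $r\in R$ and $p\in P$. It is an \emph{$(\eta,\delta)$-sampler} if $z_r(p)$ is uniform for uniform $(r,p)$ and, for every $\chi:Z\to[0,1]$, all but a $\delta$ fraction of the slots satisfy $|\E_p\chi(z_r(p))-\E\chi|\le\eta$.

A \emph{claim} is a pair $u=(r,a)$ with $a:P\to\F$. Its distance from $\pi:Z\to\F$ is $\dist(u,\pi)=\Pr_p[a(p)\ne\pi(z_r(p))]$. It \emph{agrees} with $\pi$ if this is $0$, and it is \emph{consistent} if it agrees with some $\pi$. The \emph{clash} of two claims is the symmetric quantity
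\[
\kappa\bigl((r,a),(r',a')\bigr)=|Z|\cdot\Pr_{p,p'}\bigl[z_r(p)=z_{r'}(p')\text{ and }a(p)\neq a'(p')\bigr].
\]
A consistent claim has zero clash with itself.

Let $X$ be a set of claims with at most one claim per slot. Its \emph{density} is $|X|/|R|$. Put
\[
\mu(z,\sigma)=\frac{|Z|}{|R|}\sum_{(r,a)\in X}\Pr_p[z_r(p)=z,\ a(p)=\sigma],\qquad \mu(z)=\sum_{\sigma\in\F}\mu(z,\sigma).
\]
The \emph{plurality} of $X$ maps $z$ to the first $\sigma$ that maximises $\mu(z,\sigma)$. For a claim $u=(r,a)$, define
\begin{equation}\label{e:clash}
\kappa(u,X)=\frac1{|R|}\sum_{u'\in X}\kappa(u,u')=\E_p\bigl[\mu(z_r(p))-\mu(z_r(p),a(p))\bigr].
\end{equation}

\begin{lemma}\label{l:claims}
Let $X$ be as above, with density $f$, in a $(2\gamma,2\eps)$-sampler.
\begin{itemize}
\item[(a)] Let $f\ge\eps/\gamma$ and let $\pi$ be the plurality of $X$. At all but a $2\eps$ fraction of the slots, every claim $u$ with $\kappa(u,X)\le\gamma f$ has $\dist(u,\pi)\le14\gamma$.
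\item[(b)] Let $c:Z\to\F$, and let $u_r$ be the claim at $r$ that agrees with $c$. Then $\E_r\kappa(u_r,X)$ is at most the density of the claims in $X$ that do not agree with $c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Z_0=\{z:\mu(z)<f/2\}$ and $\beta=|Z_0|/|Z|$. By the sampling property,
\[
\frac{\beta f}{2}\ \ge\ \frac1{|Z|}\sum_{z\in Z_0}\mu(z)\ =\ \frac1{|R|}\sum_{(r,a)\in X}\Pr_p[z_r(p)\in Z_0]\ \ge\ f(\beta-2\gamma)-2\eps .
\]
So $\beta\le8\gamma$. Hence at all but a $2\eps$ fraction of the slots, at most a $10\gamma$ fraction of the positions lie in $Z_0$. If $z\notin Z_0$ and $\sigma\ne\pi(z)$, then $\mu(z)-\mu(z,\sigma)\ge\mu(z)/2\ge f/4$. At those slots \eqref{e:clash} therefore gives $\kappa(u,X)\ge\frac f4(\dist(u,\pi)-10\gamma)$.

(b) Since $z_r(p)$ is uniform, the expectation equals $\E_z[\mu(z)-\mu(z,c(z))]$, which is $\frac1{|R|}\sum_{u\in X}\dist(u,c)$.
\end{proof}

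\subsection{Curves}

A family (a multiset) of polynomial maps $\omega:\F\to\F^\ell$ is \emph{good} if it has two properties. First, $\omega(t)$ is uniform for each fixed $t$. Second, for every $\chi:\F\times\F^\ell\to[0,1]$, all but an $\eps$ fraction of the maps satisfy $|\E_t\chi(t,\omega(t))-\E\chi|\le\gamma/2$. Part (b) below uses the iterated sampling of Ta-Shma and Umans~\cite{TU06}. We include the proof because we need $\chi$ to depend on $t$.

\begin{lemma}\label{l:curves}
Let $k=\lceil\log(\ell+1)\rceil$, $\tau=4(L+k)$ and $q\ge(4\tau k^2/\gamma^2)^2$.
\begin{itemize}
\item[(a)] The family of all $q^{\ell\tau}$ maps of degree less than $\tau$ is good.
\item[(b)] There is a good family of at most $q^{O(\ell)}2^{k\tau}$ maps of degree at most $\tau^k$, which can be listed in time polynomial in this bound.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=\gamma/(2k)$. For $Q\ge q$ and $s\le\tau$, the bound in Fact~\ref{f:tail} is at most $2Q^{-s/4}$. If also $s\ge4(L+k)/\log Q$, it is at most $\eps/k$. Taking $Q=q$ and $s=\tau$ proves (a).

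For (b), let $0\le i<k$ and identify $\F^{2^i}$ with the field of order $Q_i=q^{2^i}$. Choose a random polynomial $g_i$ over this field of degree less than $s_i=4\lceil(L+k)/\log Q_i\rceil$, and put $G_i(x)=(x,g_i(x))$. Over $\F$, the map $G_i$ has degree at most $\tau$. The first coordinate of $G_{k-1}\circ\dots\circ G_0(t)$ is $t$. Let $\omega(t)$ consist of the next $\ell$ coordinates. These are uniform for each fixed $t$.

Regard $\chi$ as a function on $\F^{2^k}$, and compose it with $G_{k-1},\dots,G_0$ in turn. The values of $g_i$ are $s_i$-wise independent, so each step changes the mean by at most $\eta$, except with probability $\eps/k$. Finally, there are $Q_i^{s_i}\le Q_i^42^\tau$ choices for $g_i$.
\end{proof}

\subsection{The proof system}
\label{s:system}

Consider 3CNF formulas on a fixed set of variables, indexed by a subset of $H^d$, where $\{0,1\}\subseteq H\subseteq\F$. Put $e=3d+3$, $\nu=e+1$, $D=3e|H|$ and $Z=\F^\nu$. Let $\Omega$ be a good family of maps $\F\to\F^{2\nu}$ of degree at most $\Delta$. Let $\mathcal J$ be a non-empty family of \emph{read lists}, each consisting of $B\ge0$ variables. Put $K=(4D\Delta+1)(e+3)+B$. We assume that $q/(D(K+\Delta))$ exceeds a large absolute constant.

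\paragraph{Proofs.}
Identify the clause ``$v_1=\sigma_1$ or $v_2=\sigma_2$ or $v_3=\sigma_3$'' with the point $x=(v_1,v_2,v_3,\sigma_1,\sigma_2,\sigma_3)\in H^e$. For a formula $\varphi$, let $\hat\varphi$ be the polynomial of individual degrees less than $|H|$ that equals the indicator of its clauses on $H^e$. For a polynomial $c$ on $Z$ of total degree at most $D$, define a polynomial on $\F^e$, of degree at most $4D$, by
\[
G_c(x)=\hat\varphi(x)\prod_{i=1}^3\bigl(c(v_i,0,\dots,0)-\sigma_i\bigr)-\sum_{i=1}^e c(x,i)\prod_{\xi\in H}(x_i-\xi).
\]
We call $c$ a \emph{proof} of $\varphi$ if $G_c=0$. It \emph{encodes} the assignment that sets $v$ to $1$ if $c(v,0,\dots,0)=1$, and to $0$ otherwise. Evaluating $G_c$ at the clauses shows that this assignment satisfies $\varphi$.

Conversely, a satisfying assignment yields a proof that encodes it, in time polynomial in $|Z|$. Let $A$ be its extension of individual degrees less than $|H|$. The polynomial $\hat\varphi(x)\prod_i(A(v_i)-\sigma_i)$ vanishes on $H^e$. Successive division writes it as $\sum_iQ_i(x)\prod_\xi(x_i-\xi)$ with $\deg Q_i\le2e|H|$. Now interpolate in the last coordinate so that $c(x,0)=A(v_1)$ and $c(x,i)=Q_i(x)$ for $1\le i\le e$.

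\paragraph{Slots.}
A slot is a triple $r=(\omega,\zeta,J)\in\Omega\times\Omega\times\mathcal J$. Its \emph{checks} are the equations $G_c(x)=0$, where $x$ consists of the first $e$ coordinates of $\omega(t)$, for $t=0,\dots,4D\Delta$. Each check uses $e+3$ values of $c$. Together with the points $(v,0,\dots,0)$ for $v\in J$, this gives a list of $K$ points. Let $o$ be the curve of degree less than $K$ such that $o(1),\dots,o(K)$ is this list. Write $\zeta=(\zeta_0,\zeta_1)$ with $\zeta_0,\zeta_1:\F\to Z$, and put
\[
z_r(t,t')=o(t)+(t-1)\cdots(t-K)\bigl(\zeta_0(t)+t'\zeta_1(t)\bigr).
\]
The positions are the pairs $(t,t')\in\F^2$ with $t\notin\{1,\dots,K\}$.

\paragraph{Labels.}
A \emph{label} is a polynomial $a(t,t')$ of degree at most $D(K+\Delta)$ in $t$ and at most $D$ in $t'$. Distinct labels differ at more than half of the positions, so we may identify a label at a slot with the claim given by its values. A label is \emph{admissible} for $\varphi$ at $r$ if the checks hold when each $c(o(i))$ is replaced by $a(i,0)$. By the same substitution, it \emph{reads} a Boolean value for each variable in $J$.

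For $c$ of degree at most $D$, the polynomial $c[r]=c\circ z_r$ is a label. If $c$ is a proof, then $c[r]$ is admissible and reads the values that $c$ encodes.

\begin{lemma}\label{l:pcp}
\begin{itemize}
\item[(a)] The slots form a $(\gamma,\eps)$-sampler over $Z$.
\item[(b)] If $c\ne\tilde c$ have degree at most $D$, then $c[r]=\tilde c[r]$ for at most an $\eps$ fraction of the slots.
\item[(c)] Suppose that more than a $2\eps$ fraction of the slots have an admissible label within distance $15\gamma$ of $\pi:Z\to\F$. Then there is a proof $c$ of $\varphi$ such that, at all but an $\eps$ fraction of the slots $r$, no label other than $c[r]$ is within $15\gamma$ of $\pi$. It can be computed from $\pi$ in time polynomial in $|Z|$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\F^{2\nu}$ with the parametrised lines in $Z$, each given by a base point and a direction. Fix $\omega$ and $J$. For each $t\notin\{1,\dots,K\}$, the line $z_r(t,\cdot)$ is the image of $\zeta(t)$ under a bijection of $\F^{2\nu}$ that depends only on $t$. In particular, it is uniform. Given $\chi:\F^{2\nu}\to[0,1]$, apply goodness to the function that is $\chi$ composed with this bijection for such $t$, and is the constant $\E\chi$ for the other $t$. Since $K\le q/2$, we get
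\begin{equation}\label{e:lines}
\bigl|\E_{t\notin\{1,\dots,K\}}\,\chi(z_r(t,\cdot))-\E\chi\bigr|\le\gamma\quad\text{for all but an $\eps$ fraction of the slots.}
\end{equation}
Part (a) follows by letting $\chi$ be the average of a given function along the line. Part (b) follows from (a), because $c$ and $\tilde c$ differ on at least half of $Z$.

For (c), let $\chi$ be the distance of $\pi$ on a line from the nearest polynomial of degree at most $D$. Some slot both satisfies \eqref{e:lines} and has a label within $15\gamma$ of $\pi$, so $\E\chi\le16\gamma$. After discarding the lines with direction $0$, the mean is at most $17\gamma$. By Fact~\ref{f:ldt}, $\pi$ is within $68\gamma$ of a polynomial $c$ of degree at most $D$. We find $c(z)$ in the usual way, by Reed--Solomon decoding on all lines through $z$ and taking the majority.

By (a), at all but an $\eps$ fraction of the slots, $c[r]$ is within $69\gamma$ of $\pi$. There, any label within $15\gamma$ of $\pi$ equals $c[r]$, since $84\gamma<1/2$. Consequently $c[r]$ is admissible at more than an $\eps$ fraction of the slots.

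Suppose $G_c\neq0$. Then $G_c$ is non-zero on at least half of $\F^e$. So for all but an $\eps$ fraction of the $\omega$, its restriction to the first $e$ coordinates of $\omega$ is a non-zero polynomial of degree at most $4D\Delta$, and one of the $4D\Delta+1$ checks fails. This is a contradiction, so $c$ is a proof.
\end{proof}

\subsection{Two levels}
\label{s:levels}

Let $M$ be a sufficiently large number of variables. From now on,
\[
\lambda=\lceil\log\log M\rceil,\qquad \rho=2^{\lfloor(\log M)/\lambda^{10}\rfloor},\qquad \eps=\rho^{-20}.
\]
Then $\lambda\le L\le2^\lambda$, and $\rho$ exceeds any constant that we need.

The \emph{outer} system has $M$ variables, $|H|=2^{\lambda^2}$ and $d=\lceil(\log M)/\lambda^2\rceil$. It uses the curves of Lemma~\ref{l:curves}(b) and only the empty read list. In that lemma $k=O(\lambda)$ and $\tau=O(L)$, so $D,\Delta,K\le2^{O(\lambda^2)}$. We can therefore choose a prime $q=2^{\Theta(\lambda^2)}$ that meets all requirements. The point set $Z$ and the slot set $R$ have size at most $q^{O(d)}2^{O(\lambda L)}=M^{O(1)}$. The set $P$ of positions has size at most $q^2$.

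There are too many outer labels to list, so we encode them again. Write an outer label as its table of values on $P$, with $\lceil\log q\rceil$ bits per entry, read modulo $q$. For given $\varphi$ and $r$, a circuit of size $q^{O(1)}$, with the coefficients of the checks built in, decides whether a table is an admissible label. Convert it to a 3CNF formula $\psi(\varphi,r)$ on a fixed set of $q^{O(1)}$ variables, the first of which hold the table.

The \emph{inner} system is for these variables. It uses the same field, $H=\{0,1\}$, $d=O(\lambda^2)$ and the curves of Lemma~\ref{l:curves}(a). Let $k_0=L/\gamma^2$. For each $(p_1,\dots,p_{k_0})\in P^{k_0}$ there is one read list, consisting of the bits of these entries. So the inner parameters are $D=O(\lambda^2)$, $\Delta=O(L)$ and $K=O(L\lambda^4)$, and $q$ is large enough for them. There are $2^{O(\lambda^4)}$ inner points, and the set $R'$ of inner slots has size $2^{O(L\lambda^4)}$. The number of inner labels is
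\[
q^{O(D^2(K+\Delta))}=2^{O(L\lambda^{10})}=M^{O(1)}.
\]
Every inner proof of $\psi(\varphi,r)$ encodes an admissible outer label at $r$. Given such a label, we can construct an inner proof that encodes it in polynomial time.

By Hoeffding's inequality, the tuples $(p_1,\dots,p_{k_0})$ of the inner slots form a $(\gamma,\eps)$-sampler over $P$. So $R\times R'$, with the points $z_r(p_1),\dots,z_r(p_{k_0})$ at slot $(r,r')$, is a $(2\gamma,2\eps)$-sampler over $Z$.

A triple $(r,r',a')$, where $a'$ is an inner label, makes two claims. Its \emph{inner claim} is $a'$ at the slot $r'$. Its \emph{outer claim}, at the slot $(r,r')$, consists of the $k_0$ field elements that $a'$ reads. Let $U$ be the set of triples for which both claims are consistent. It can be listed in time $M^{O(1)}$. We write $\kappa'$ for the clash of inner claims and $\kappa$ for the clash of outer claims.

\section{Key technical result: \hy is \PLS-complete}
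\label{s:main}

\begin{theorem}\label{t:main}
\hy is \PLS-complete for every fixed rational $\rho>1$. There is a constant $\alpha>0$ such that it is also \PLS-complete on instances with $n$ vertices and $\rho\ge n^{\alpha/(\log\log n)^{10}}$.
\end{theorem}

A heavy vertex, meaning one of large tolerance, easily controls much lighter ones. So a network can compute a better solution from a stored one. The difficulty is to move that solution back to the heavy vertices. We do this with a tower of floors, each twice as heavy as the one below. A floor can be densely occupied only by the local views of a valid proof. A guard keeps it empty unless it, or the floor below, is dense. We show that the highest dense floor expels nearly all views that contradict it, fills up, drives out the next guard, and is copied to the next floor. Filling a floor requires inner proofs, and these are raised by the same mechanism on a smaller scale.

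\subsection{The construction}

Take an instance of \textsc{CircuitFlip}. A \emph{record} is a string $(\mathrm{val}(x),x)$, written with the most significant bit first. Let $m$ be the length of a record, and order strings lexicographically. For the record $y$ of $x$, let $\mathrm{next}(y)$ be the record of the first better neighbour of $x$, or $y$ itself if there is none. It suffices to find a record $y$ with $\mathrm{next}(y)\le y$.

For any given prefix, we can build a 3CNF formula which says that its first $m$ variables form a record with that prefix. Such a record extends to a satisfying assignment in polynomial time. We pad these formulas to a common, sufficiently large number $M$ of variables, and use the parameters of Section~\ref{s:levels}.

The network has \emph{towers} $j=1,\dots,m$. Tower $j$ has \emph{floors} $s=0,\dots,h_j$, and each floor has \emph{layers} $i=0,\dots,I$. The numbers $h_j\ge1$ and $I>3\log\rho$ are chosen below. Layer $(s,i)$ is a copy of $U$ whose vertices have tolerance $2^{s+i}$. Its vertices with outer slot $r$ form the \emph{rung} $(s,r,i)$. We describe the edges by types. Types 1--4 stay within a tower, and parallel edges add up.

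\paragraph{Type 1: One label per slot.}
Two vertices in layer $(s,i)$ with the same $(r,r')$ are joined by an edge of weight $\rho\,2^{s+i}$.

\paragraph{Type 2: Inner clashes.}
Distinct vertices $u,u'$ in rungs $(s,r,i)$ and $(s,r,i')$ with $|i-i'|\le1$ are joined by an edge of weight
\[
\rho^{11}\,2^{s+\min(i,i')}\,\kappa'(u,u')/|R'|.
\]

\paragraph{Type 3: Outer clashes.}
Distinct vertices $u,u'$ in layers $(s,i)$ and $(s',i')$ with $|s-s'|\le1$ are joined by an edge of weight
\[
\rho^{8}\,2^{\min(s,s')+i+i'-I-1}\,\kappa(u,u')/(|R||R'|).
\]

\paragraph{Type 4: Guards.}
To \emph{guard} a sequence of vertex sets $A_0,A_1,\dots$ with \emph{capacities} $W_i=2^iW_0$, we add for each $i\ge1$ a new vertex, the guard of $A_i$, with tolerance $W_i/(128\rho)$. It has an edge of weight $\rho\theta(u)$ to each $u\in A_i$, and an edge of weight $\theta(u)/8$ to each $u\in A_{i-1}$.

We guard the floors of each tower, with capacities $2^{s+I+1}|R||R'|$. For each $s$ and $r$ we also guard the rungs $(s,r,0),\dots,(s,r,I)$, with capacities $2^{s+i}|R'|$. Guards do not belong to any floor or rung.

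\medskip
The last type needs some terms, all relative to a vertex set $S$. The \emph{density} of a rung is its number of vertices in $S$ divided by $|R'|$. For a layer we divide by $|R||R'|$. A layer is \emph{visible} if $2^{i-I}\ge\rho^{-3}$.
\begin{itemize}
\item A rung is \emph{active} if it has density at least $\rho^{-9}$.
\item A floor is \emph{active} if one of its visible layers has density at least $\rho^{-3}$. Take the highest such layer, and the plurality of the outer claims of its vertices in $S$. The algorithm of Lemma~\ref{l:pcp}(c), applied to this plurality, gives the \emph{polynomial of the floor}.
\item Let $b_j=1$ if the top floor of tower $j$ is active, and $b_j=0$ otherwise. Let $\varphi_j$ be the formula for the prefix $b_1\dots b_{j-1}1$.
\item If all $b_j$ are $0$, let $y^*$ be a fixed record. Otherwise take the last tower with $b_j=1$, and let $y^*$ be the first $m$ bits encoded by the polynomial of its top floor.
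\item Tower $j$ is \emph{seeded} if $\mathrm{next}(y^*)$ has the prefix $b_1\dots b_{j-1}1$. In that case, let $c_j$ be the outer proof of $\varphi_j$ constructed from $\mathrm{next}(y^*)$. Let $\hat c_j$ be the polynomial of the highest active floor of the tower, or $c_j$ if no floor is active.
\end{itemize}

\paragraph{Type 5: Circuits.}
We add $m+2$ circuits. Each \emph{looks at} which vertices of some set are in $S$, and accordingly \emph{disables} other vertices.
\begin{itemize}
\item The \emph{check circuit} of tower $j$ looks at the visible layers of the top floors of towers $1,\dots,j-1$. Throughout tower $j$, it disables the triples $(r,r',a')$ for which $a'$ is not admissible for $\psi(\varphi_j,r)$ at $r'$.
\item The \emph{seed circuit} looks at the visible layers of all top floors. In floor $0$ of each seeded tower $j$, it disables the vertices whose outer claims do not agree with $c_j$.
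\item The \emph{repair circuit} looks at all visible layers. For each seeded tower $j$ and each $r$, it constructs an inner proof $c'_{j,r}$ of $\psi(\varphi_j,r)$ that encodes $\hat c_j[r]$. In every rung $(s,r,0)$ of that tower, it disables the vertices whose inner claims do not agree with $c'_{j,r}$.
\end{itemize}
If a step is undefined, the circuit disables nothing. This never happens to a check circuit, and Lemma~\ref{l:floor} shows that it does not happen to the others when $S$ is $\rho$-stable.

Each circuit is built from polynomially many NOR gates $g_1,\dots,g_N$, in topological order. Let $V$ be the set of vertices it may disable. The gate $g_k$ is a vertex of tolerance $(2\rho N)^{N+1-k}\theta(V)$, joined to each of its inputs by an edge of weight $\rho\theta(g_k)$. Each $u\in V$ is joined by an edge of weight $\rho\theta(u)$ to the gate that computes whether $u$ is disabled.

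The edges from $g_k$ to later gates and to $V$ weigh at most $\theta(g_k)$ in total. So $g_k$ belongs to a $\rho$-stable set exactly when none of its inputs does, and the circuit computes correctly. A disabled vertex is not in $S$, and any other vertex of $V$ gets no load from its gate. A vertex that the circuit looks at gets load at most $(2\rho N)^{N+1}\theta(V)$ from it.

\paragraph{Heights.}
We choose the heights so that
\begin{equation}\label{e:look}
\text{the circuits that look at a vertex $u$ put total load at most $\theta(u)/4$ on it.}
\end{equation}
Let $h_j=(m+1-j)\Lambda$. For the check and seed circuits, the tolerance of any vertex looked at is at least $2^\Lambda\rho^{-3}/(4m|U|)$ times $\theta(V)$. The sizes of these circuits depend on neither $\Lambda$ nor $I$, because a floor has $3\log\rho+1$ visible layers and the copies of a triple in a tower share an output gate. So a polynomially large $\Lambda$ makes each of their loads at most $\theta(u)/(4m+8)$.

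For the repair circuit, the corresponding ratio is at least $2^{I-h_1}\rho^{-3}/(2m|U|)$. Its size depends on $\Lambda$ but not on $I$. So a polynomially large $I$ gives the same bound on its load, and \eqref{e:look} holds. The network, with its weights in binary, can be built in polynomial time.

\subsection{Properties of stable sets}

Fix a $\rho$-stable set $S$. Statements about neighbouring rungs and floors refer to those that exist. By Type 1, each layer has at most one vertex of $S$ per slot.

Let $X$ be the part of $S$ in a rung $(s,r,i')$, and let $u$ lie in a rung $(s,r,i)$ with $|i-i'|\le1$. Since claims have zero clash with themselves, the Type 2 load on $u$ from $X$ is between one half of
\begin{equation}\label{e:inner}
\rho^{11}\,\theta(u)\,\kappa'(u,X)
\end{equation}
and all of it. Likewise, let $X$ be the part of $S$ in a layer $(s',i')$, and let $u$ lie in a floor $s$ with $|s-s'|\le1$. The Type 3 load on $u$ from $X$ is between one half of
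\begin{equation}\label{e:outer}
\rho^{8}\,2^{i'-I-1}\,\theta(u)\,\kappa(u,X)
\end{equation}
and all of it.

The \emph{fill} of a guarded set $A_i$ is $\theta(S\cap A_i)/W_i$. The fill of a rung is its density. The fill of a floor whose layers have densities $f_i$ is $\sum_i2^{i-I-1}f_i$. Thus inactive rungs and inactive floors have fill at most $2\rho^{-3}$.

\begin{lemma}\label{l:guard}
Consider a guarded sequence of floors or rungs, and let $i\ge1$.
\begin{itemize}
\item[(a)] If $A_i$ meets $S$, or $A_{i-1}$ has fill at least $1/8$, then the guard of $A_i$ is not in $S$.
\item[(b)] If $A_{i-1}$ and $A_i$ are both inactive, then $A_i$ is disjoint from $S$.
\end{itemize}
\end{lemma}

\begin{proof}
By (Out), a guard in $S$ excludes all of $A_i$. If $A_{i-1}$ has fill at least $1/8$, then the guard has load at least $W_{i-1}/64=W_i/128$, which is $\rho$ times its tolerance. This proves (a). In (b), the guard has load at most $3\rho^{-2}W_i\le W_i/(128\rho)$, so it is in $S$.
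\end{proof}

The next two lemmas concern an arbitrary tower $j$.

\begin{lemma}\label{l:rung}
Let the rung $(s,r,i)$ be active. There is an inner proof $c'$ of $\psi(\varphi_j,r)$, encoding an outer label $a$, with the following properties.
\begin{itemize}
\item[(a)] At all but a $3\eps$ fraction of the inner slots, the inner claim of every vertex of $S$ in the rungs $(s,r,i-1)$, $(s,r,i)$ and $(s,r,i+1)$ agrees with $c'$.
\item[(b)] Let $\pi:Z\to\F$. Suppose that at all but a $\rho^{-10}$ fraction of the inner slots, every vertex of $S$ in the rung has its outer claim within $14\gamma$ of $\pi$. Then $\dist((r,a),\pi)\le15\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be the part of $S$ in the rung, with density $f\ge\rho^{-9}$. By (Out) and \eqref{e:inner}, every $u\in S$ in the three rungs has $\kappa'(u,X)<2\rho^{-10}\le\gamma f$. By Lemma~\ref{l:claims}(a), outside a $2\eps$ fraction of the slots, all their inner claims are within $14\gamma$ of the plurality of $X$. The labels in $X$ are admissible because of the check circuit, and $f-2\eps>2\eps$. So Lemma~\ref{l:pcp}(c) gives a proof $c'$ that satisfies (a).

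For (b), at all but an $\eps$ fraction of the inner slots, the positions $p_1,\dots,p_{k_0}$ estimate $\dist((r,a),\pi)$ to within $\gamma$. Since $f>\rho^{-10}+4\eps$, some vertex of $X$ avoids all three exceptional sets of slots. Its outer claim is $(a(p_1),\dots,a(p_{k_0}))$, and this is within $14\gamma$ of $\pi$.
\end{proof}

We fix such $c'$ and $a$ for each active rung, and call them the \emph{proof} and the \emph{label} of the rung. The label is admissible for $\varphi_j$. Floor $s$ is \emph{loyal} to an outer proof $c$ if, for all but a $3\rho^{-10}$ fraction of the $r\in R$, every active rung $(s,r,i)$ has label $c[r]$. A floor that is disjoint from $S$ is loyal to every proof.

\begin{lemma}\label{l:floor}
\begin{itemize}
\item[(a)] If floor $s$ is active, then its polynomial $c$ is a proof of $\varphi_j$, and floors $s-1$, $s$ and $s+1$ are loyal to $c$.
\item[(b)] If the tower is seeded, then floor $0$ is loyal to $c_j$. If floor $0$ is also active, then its polynomial is $c_j$.
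\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $X$ be the part of $S$ in the visible layer that defines the polynomial. Let $f\ge\rho^{-3}$ be its density, and let $\pi$ be the plurality of its outer claims. By (Out) and \eqref{e:outer}, every $u\in S$ in the three floors has $\kappa(u,X)<4\rho^{-4}\le\gamma f$. By Lemma~\ref{l:claims}(a), all their outer claims are within $14\gamma$ of $\pi$, outside an exceptional $2\eps$ fraction of the slots $(r,r')$.

Call $r$ \emph{regular} if $(r,r')$ is exceptional for at most a $\rho^{-10}$ fraction of the $r'$. All but a $2\rho^{-10}$ fraction of the $r$ are regular. For regular $r$, Lemma~\ref{l:rung}(b) shows that every active rung with outer slot $r$ in the three floors has its label within $15\gamma$ of $\pi$.

In the layer of $X$, at least a $\rho^{-3}-\rho^{-9}$ fraction of the rungs are active. So more than a $2\eps$ fraction of the $r$ have an admissible label within $15\gamma$ of $\pi$. By Lemma~\ref{l:pcp}(c), $c$ is a proof of $\varphi_j$. Moreover, outside a further $\eps$ fraction of the $r$, all the labels just mentioned equal $c[r]$. This gives loyalty.

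Part (a) uses only the check circuits. It shows that $y^*$ is a record and that every step of the seed and repair circuits is defined.

(b) Because of the seed circuit, all outer claims of $S$ in floor $0$ agree with $c_j$. By Lemma~\ref{l:rung}(b), the label of each active rung $(0,r,i)$ is within $15\gamma$ of $c_j[r]$, and so equals it. If the floor is active with polynomial $c$, then (a) gives $c[r]=c_j[r]$ for at least a $\rho^{-3}-\rho^{-9}-3\rho^{-10}>\eps$ fraction of the $r$. So $c=c_j$ by Lemma~\ref{l:pcp}(b).
\end{proof}

So far we have used (Out) to remove wrong views. The next lemma uses (In) to bring in the right ones.

\begin{lemma}\label{l:fill}
Let tower $j$ be seeded and let $c=\hat c_j$. Suppose that floors $s-1$, $s$ and $s+1$ are loyal to $c$. If $s\ge1$, suppose that the guard of floor $s$ is not in $S$. If $s=0$, suppose that $c=c_j$. Then floor $s$ is active and has fill at least $1/8$.
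\end{lemma}

\begin{proof}
Consider any layer of the three floors. Its vertices in $S$ whose outer claims do not agree with $c$ have density at most
\[
3\rho^{-10}+\rho^{-9}+3\eps\le2\rho^{-9}.
\]
The three terms account for the exceptions to loyalty, the inactive rungs, and the exceptions in Lemma~\ref{l:rung}(a).

Let $u$ be a vertex of floor $s$ at slot $(r,r')$ whose outer claim agrees with $c$. Summing \eqref{e:outer} over the layers of the three floors bounds its Type 3 load by $\ell(r,r')\theta(u)$, where $\ell(r,r')$ does not depend on the layer of $u$. By Lemma~\ref{l:claims}(b), the mean of $\ell$ is at most $3\rho^8\cdot2\rho^{-9}=6/\rho$. By Markov's inequality and loyalty, at least half of the $r\in R$ satisfy both of the following:
\begin{itemize}
\item[(i)] $\ell(r,r')\le1/4$ for at least a $7/8$ fraction of the $r'$;
\item[(ii)] every active rung $(s,r,i)$ has label $c[r]$.
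\end{itemize}
Fix such an $r$, and refer to $(s,r,i)$ as rung $i$. We show that rung $I$ has density at least $1/2$. Then layer $(s,I)$ has density at least $1/4$, which proves the lemma.

\medskip\noindent
\emph{Filling step.} Let $c'$ be an inner proof of $\psi(\varphi_j,r)$ that encodes $c[r]$. Suppose that in each of the rungs $i-1$, $i$ and $i+1$, the vertices of $S$ whose inner claims do not agree with $c'$ have density at most $3\eps$. If $i\ge1$, suppose that the guard of rung $i$ is not in $S$. If $i=0$, suppose that $c'=c'_{j,r}$. Then rung $i$ has density at least $1/2$.

\medskip
To see this, consider the triple $u=(r,r',c'[r'])$. Its claims agree with $c'$ and $c$, so it is a vertex of rung $i$, and no circuit disables it. By \eqref{e:inner} and Lemma~\ref{l:claims}(b), its Type 2 load has mean at most $9\eps\rho^{11}\theta(u)=9\rho^{-9}\theta(u)$ over $r'$. Together with (i), this shows that for at least half of the $r'$, the loads of Types 2 and 3 are each at most $\theta(u)/4$.

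Take such an $r'$, and suppose that the rung has no vertex of $S$ at this slot. Then $u$ has no load of Type 1. It has none from the guards of its own rung and floor. The guards of the next rung and the next floor contribute at most $\theta(u)/8$ each. The circuits contribute at most $\theta(u)/4$, by \eqref{e:look}. The total is at most $\theta(u)$, so $u\in S$ by (In), a contradiction. This proves the filling step.

\medskip
Suppose no rung is active. Then rung $1$ is disjoint from $S$ by Lemma~\ref{l:guard}(b). Because of the repair circuit, all of $S$ in rung $0$ agrees with $c'_{j,r}$. The filling step makes rung $0$ active, a contradiction.

So let $i$ be the highest active rung, and let $c'$ be its proof. By (ii), $c'$ encodes $c[r]$. If $i=0$, then $c'[r']=c'_{j,r}[r']$ for at least a $\rho^{-9}-3\eps>\eps$ fraction of the $r'$, so $c'=c'_{j,r}$ by Lemma~\ref{l:pcp}(b). By Lemmas~\ref{l:guard}(a) and~\ref{l:rung}(a), the filling step applies to rung $i$, which therefore has density at least $1/2$.

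Suppose $i<I$. By Lemma~\ref{l:guard}, the guard of rung $i+1$ is not in $S$, and rung $i+2$ is disjoint from $S$. So the filling step applies to rung $i+1$ with the same $c'$, and makes it active. This contradicts the choice of $i$. Hence $i=I$.
\end{proof}

\begin{lemma}\label{l:tower}
If tower $j$ is seeded, then $b_j=1$.
\end{lemma}

\begin{proof}
Suppose no floor is active. Then $\hat c_j=c_j$, floor $0$ is loyal to $c_j$ by Lemma~\ref{l:floor}(b), and floor $1$ is disjoint from $S$ by Lemma~\ref{l:guard}(b). Lemma~\ref{l:fill} makes floor $0$ active, a contradiction.

So let $s$ be the highest active floor. Its polynomial is $\hat c_j$. By Lemmas~\ref{l:guard}(a) and~\ref{l:floor}, Lemma~\ref{l:fill} applies to floor $s$, which therefore has fill at least $1/8$.

Suppose $s<h_j$. By Lemma~\ref{l:guard}, the guard of floor $s+1$ is not in $S$, and floor $s+2$ is disjoint from $S$. So floors $s$, $s+1$ and $s+2$ are all loyal to $\hat c_j$, and Lemma~\ref{l:fill} makes floor $s+1$ active. This contradicts the choice of $s$. Hence the top floor is active.
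\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $b=b_1\dots b_m$. By Lemma~\ref{l:floor}(a), $y^*$ is a record that agrees with $b$ up to and including the last $1$ of $b$, if there is one. So $y^*\ge b$.

Suppose $\mathrm{next}(y^*)>b$, and let $j$ be the first position where the two strings differ. Then $b_j=0$ and tower $j$ is seeded, which contradicts Lemma~\ref{l:tower}. So $\mathrm{next}(y^*)\le b\le y^*$. Thus $y^*$, which is computed from $S$ in polynomial time, gives a local optimum of \textsc{CircuitFlip}.

The number of vertices satisfies $M\le n\le M^{O(1)}$, so $\rho\ge n^{\alpha/(\log\log n)^{10}}$ for some constant $\alpha>0$. For a fixed $\rho_0>1$, take $M$ large enough that $\rho\ge\rho_0$. Then every $\rho_0$-stable set is $\rho$-stable.
\end{proof}

In a \emph{quadratic threshold game}~\cite{ARV08}, each player either stays out and pays a fixed cost, or enters and uses one resource for each other player. That resource is shared with nobody else. These are congestion games with two strategies per player and at most two players per resource. In a \emph{$\beta$-approximate pure equilibrium}, no player can reduce her cost by a factor greater than $\beta$.

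\begin{corollary}\label{c:threshold}
Finding a $\beta$-approximate pure equilibrium of an $n$-player quadratic threshold game is \PLS-complete for every fixed rational $\beta\ge1$. For some constant $\alpha>0$, it is also \PLS-complete on instances with $\beta\ge n^{\alpha/(\log\log n)^{10}}$.
\end{corollary}

\begin{proof}
Take a network and an integer $k>\beta$. Let player $u$ pay $k\theta(u)$ for staying out. Let the resource of a pair cost $0$ with one user, and the weight of their edge with two. A player who enters then pays her load. In a $\beta$-approximate equilibrium, the players who enter form a $k^2$-stable set. Now apply Theorem~\ref{t:main}, with $\rho=k^2$ for fixed $\beta$, and with $k=\lfloor\sqrt\rho\rfloor$ and $\beta=k-1$ for the second statement.
\end{proof}

\section{The complexity of weighted voting}
\label{s:voting}

\begin{theorem}\label{t:hard}
\wv is \PLS-complete for all fixed $\Tin,\Tout<1$. For some constant $\alpha>0$, it is also \PLS-complete on $n$-player instances with
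\[
\Tin=\Tout\ge1-n^{-\alpha/(\log\log n)^{10}}.
\]
Both statements hold for games whose positive edges form a star.
\end{theorem}

\begin{proof}
For fixed thresholds, choose $k\ge2$ with $\Tin,\Tout\le k/(k+1)$, and combine Lemma~\ref{l:hub} with Theorem~\ref{t:main} for $\rho=k^2$. For the second statement, take $k=\lfloor\sqrt\rho\rfloor$ and $\Tin=\Tout=k/(k+1)\ge1-\rho^{-1/2}$, and decrease $\alpha$.
\end{proof}

In each of the two deviations used in Lemma~\ref{l:hub}, the other players gain at least $k$ times as much as they lose. So Theorem~\ref{t:hard} also holds if the two coalitions hold a single joint vote.

We now show that the problem becomes easy before the thresholds reach $1$. Recall that $\Delta^-$ is the largest number of negative edges at a player.

\begin{theorem}\label{t:alg}
\wv can be solved in polynomial time if
\[
\Tin\Tout>\Delta^-(1-\Tin)(1-\Tout).
\]
In particular, this holds if $\Tin,\Tout\ge1-1/(1+\sqrt n)$.
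\end{theorem}

\begin{proof}
The condition implies $\Tin>0$. Put $\sigma=(1-\Tin)/\Tin$, so that a coalition $C$ admits $u$ exactly when $w^-(u,C)\le\sigma w^+(u,C)$. The algorithm is as follows.
\begin{quote}
Among the matchings of maximum cardinality in the graph of positive edges, find one of maximum weight. Make each matched pair a coalition, and leave the other players alone. Scan the positive edges $\{u,a\}$ with $u$ unmatched, in order of non-increasing weight. If $u$ is still alone and the coalition of $a$ admits her, add her to it.
\end{quote}
No positive edge joins two unmatched players, so each such $a$ is matched, say to $b$. The only possible positive edges from $u$ into that coalition go to $a$ and $b$.

We first show that every negative edge inside a final coalition $C$ has absolute weight at most $\sigma w^+(i,C)$, for each of its ends $i$. Suppose $u$ is added through the edge $\{u,a\}$. If $u$ also has a positive edge to $b$, then no other unmatched player has a positive edge to $a$ or $b$, since the matching could then be enlarged. In this case the final coalition is $\{u,a,b\}$ and has no negative edge.

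Otherwise, each negative edge from $u$ to an earlier member $i$ has absolute weight at most $\sigma w(u,a)$, and $w^+(u,C)=w(u,a)$. Moreover $w^+(i,C)\ge w(u,a)$. For $i\in\{a,b\}$ this holds because $w(a,b)\ge w(u,a)$, by the choice of the matching. For the other earlier members it follows from the order of the scan. This proves the bound.

So every player $i$ in a coalition $C$ of size at least two has $w^+(i,C)>0$ and
\[
(1-\Tout)\,w^-(i,C)\le(1-\Tout)\,\Delta^-\sigma\,w^+(i,C)<\Tout\,w^+(i,C).
\]
Her departure is therefore not approved.

A player $u$ who remains alone can improve only by joining a coalition to which she has a positive edge. She was refused when that edge was scanned. Since then, her $w^+$ for that coalition has not changed and her $w^-$ has not decreased, so she is still refused. Hence the outcome is stable.

For the last sentence of the theorem, note that $T/(1-T)\ge\sqrt n$ for both thresholds, while $\Delta^-<n$.
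\end{proof}

\begin{corollary}
For fixed thresholds, \wv is solvable in polynomial time if $\Tout=1$, or if $\Tin=1$ and $\Tout>0$. In all other cases it is \PLS-complete.
\end{corollary}

\begin{proof}
Gairing and Savani~\cite{GS19} show that the case $(\Tin,\Tout)=(0,1)$ is solvable in polynomial time, and that the case $(1,0)$ is \PLS-complete. Theorems~\ref{t:hard} and~\ref{t:alg} cover all the others.
\end{proof}

\section{Open problems}
\label{s:open}

For equal thresholds $1-\delta$, the problem is easy at $\delta=1/(1+\sqrt n)$ and hard at $\delta=n^{-\alpha/(\log\log n)^{10}}$. We do not know whether it is hard at $\delta=n^{-\alpha}$ for some constant $\alpha>0$. In our reduction the loss comes from the number of inner labels. The sharpest form of the question is whether \hy is \PLS-complete for $\rho=n^{1-\eta}$, for every $\eta>0$.

Our games have large degree. For fixed thresholds close to $1$, Theorem~\ref{t:alg} solves all games in which each player has few enemies. Is there, for every fixed pair of thresholds below $1$, a constant value of $\Delta^-$ at which the problem is already hard?

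Finally, we have not treated rules in which one coalition counts heads and the other weighs stakes. These include the combination of vote-in and sum-out left open in~\cite{GS19}.

\begin{thebibliography}{99}
\small

\bibitem{ARV08} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking. On the impact of combinatorial structure on congestion games. \emph{J. ACM}, 55(6), 2008.

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem{AS98} S.~Arora and S.~Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM}, 45(1), 1998.

\bibitem{BR94} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. In \emph{FOCS}, 1994.

\bibitem{BS08} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem{BCK10} A.~Bhalgat, T.~Chakraborty, and S.~Khanna. Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games. In \emph{EC}, 2010.

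\bibitem{BJ02} A.~Bogomolnaia and M.~O. Jackson. The stability of hedonic coalition structures. \emph{Games Econ. Behav.}, 38(2), 2002.

\bibitem{BBT24} F.~Brandt, M.~Bullinger, and L.~Tappe. Stability based on single-agent deviations in additively separable hedonic games. \emph{Artificial Intelligence}, 2024.

\bibitem{CFGS11} I.~Caragiannis, A.~Fanelli, N.~Gravin, and A.~Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In \emph{FOCS}, 2011. arXiv:1104.2690.

\bibitem{DH13} I.~Dinur and P.~Harsha. Composition of low-error 2-query PCPs using decodable PCPs. \emph{SIAM J. Comput.}, 42(6), 2013.

\bibitem{DG80} J.~H. Dr\`eze and J.~Greenberg. Hedonic coalitions: optimality and stability. \emph{Econometrica}, 48(4), 1980.

\bibitem{ET11} R.~Els\"asser and T.~Tscheuschner. Settling the complexity of local max-cut (almost) completely. In \emph{ICALP}, 2011.

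\bibitem{FGLSS96} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM}, 43(2), 1996.

\bibitem{FS95} K.~Friedl and M.~Sudan. Some improvements to total degree tests. In \emph{ISTCS}, 1995.

\bibitem{GS19} M.~Gairing and R.~Savani. Computing stable outcomes in symmetric additively separable hedonic games. \emph{Math. Oper. Res.}, 44(3), 2019. arXiv:1509.05322.

\bibitem{Guo13} Z.~Guo. Randomness-efficient curve samplers. arXiv:1309.1089, 2013.

\bibitem{HKMO19} T.~Hanaka, H.~Kiya, Y.~Maei, and H.~Ono. Computational complexity of hedonic games on sparse graphs. arXiv:1908.11554, 2019.

\bibitem{HKSS23} P.~Harsha, M.~Kumar, R.~Saptharishi, and M.~Sudan. An improved line-point low-degree test. arXiv:2311.12752, 2023.

\bibitem{IE16} A.~Igarashi and E.~Elkind. Hedonic games with graph-restricted communication. arXiv:1602.05342, 2016.

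\bibitem{JPY88} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis. How easy is local search? \emph{J. Comput. Syst. Sci.}, 37(1), 1988.

\bibitem{Rub16} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016. arXiv:1606.04550.

\bibitem{SV08} A.~Skopalik and B.~V\"ocking. Inapproximability of pure Nash equilibria. In \emph{STOC}, 2008.

\bibitem{TU06} A.~Ta-Shma and C.~Umans. Better lossless condensers through derandomized curve samplers. In \emph{FOCS}, 2006.

\end{thebibliography}

\end{document}
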